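# Round Complexity of Submodular Total Variation Denoising with Minimization Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a submodular function minimization (SFM) oracle are needed to solve the total variation denoising problem of a general submodular function on $n$ elements. An algorithm receives a warm start, makes $q$ calls per round, and must reduce the $\ell_\infty$ error bound of the warm start by a factor $K$. We show that every algorithm, even a randomized one, needs on the order of

$$\min\Big\{\frac{n}{\log 2q},\ \frac{\log K}{\log(2q+\log K/\log n)}\Big\}$$

rounds. We give matching upper bounds when $q=1$, when $q\ge n$, and when $K\le 2^n$. For $q=1$ and $K\ge n$, the active-set method of Kumar and Bach attains the bound after one preliminary call. With polynomially many calls per round, the exact solution takes $\Theta(n/\log n)$ rounds, where the upper bound places no limit on computation between rounds. Finally, we give sums of two submodular functions that are minimized by one total variation call but need $\Omega(n/\log 2q)$ rounds of SFM calls.

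## 1. Introduction

Total variation denoising is a basic subroutine in imaging and in structured estimation, and it is often reduced to a sequence of discrete minimizations. Let $F$ be a submodular function on $V=\{1,\dots,n\}$, with $n\ge2$ and $F(\varnothing)=0$, and let $f$ be its Lovász extension. Given $u\in\mathbb R^n$, the SFM problem is to minimize $F(S)-u(S)$ over $S\subseteq V$. The total variation (TV) problem is

$$\min_{w\in\mathbb R^n}\ f(w)-u^\top w+\tfrac12\|w\|_2^2. \tag{1}$$

We write $w^*$ for its solution.

Kumar and Bach (2017) solve (1) by an active-set method over ordered partitions. They start from the observation that a TV problem costs at most $O(n)$ SFM problems, and they use warm starts to lower this cost in practice. We ask how far any method with the same oracle can lower it in the worst case.

*Oracle model.* A *call* consists of a vector $z\in\mathbb R^n$ and an ordered partition $(A_1,\dots,A_\ell)$ of $V$. Let $B_i=A_1\cup\dots\cup A_i$ and $B_0=\varnothing$. For every $i$, the oracle returns a set

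$$C_i\in\operatorname*{argmin}_{C\subseteq A_i}\ F(B_{i-1}\cup C)-z(C), \tag{2}$$

together with $F(B_i)$ and $F(B_{i-1}\cup C_i)$. A function evaluation, a run of the greedy algorithm, an SFM problem on a minor, and a whole iteration of the Kumar–Bach method each cost one call. A *round* consists of at most $q$ simultaneous calls. Computation between rounds is free.

An algorithm receives $w^0$ and $\delta>0$ with $\|w^0-w^*\|_\infty\le\delta$. With probability at least $2/3$, it must return $w$ with $\|w-w^*\|_\infty\le\delta/K$. Here $2\le K\le\infty$, and $K=\infty$ asks for the exact solution. Let $\mathcal R(n,q,K)$ be the least worst-case number of rounds of such an algorithm. With logarithms in base two, define

$$M=\min\Big\{\frac{n}{\log 2q},\ \frac{\log K}{\log(2q+\log K/\log n)}\Big\},$$

where the second term is infinite if $K=\infty$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following properties.*

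*(a) For all $n,q,K$, we have $\mathcal R(n,q,K)\ge cM-1$.*

*(b) If $q=1$, or $q\ge n$, or $K\le2^n$, then $\mathcal R(n,q,K)\le C(1+M)$. In the remaining cases, $\mathcal R(n,q,K)\le C(1+M\log 2q)$.*

*Relationship with existing work.* The divide-and-conquer algorithm (Fujishige, 1980; Groenevelt, 1991) solves (1) in at most $n$ calls. Bisection on the threshold uses $O(\log K)$ calls (Hochbaum, 2001; Chambolle and Darbon, 2009; Jegelka et al., 2013). We know of no published lower bound matching either count for arbitrary algorithms. Some specific flow and SFM algorithms solve the whole parametric problem within the time bound of one minimization (Gallo et al., 1989; Fleischer and Iwata, 2003). They reuse their internal state, and Theorem 1 shows that no black-box reduction achieves this for general submodular functions.

The closest lower bound is due to Chakrabarty et al. (2022), who show that SFM needs $\Omega(n/\log n)$ rounds of polynomially many *evaluations*. Our layers are a weighted version of their construction. Their problem takes one call in our model, so the layers must also be protected from exact minimization. We do this by hiding one digit of a threshold in each layer. The weights then give the exact dependence on $K$.

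A rate of the form $\log K/\log\log K$ appears in the analysis of the chord algorithm for convex curves by Daskalakis et al. (2010). They study competitive ratios with slope queries, and their lower bound for arbitrary algorithms is doubly logarithmic.

*Contributions.*

- In Section 3 we prove Theorem 1(a). The bound persists if the oracle minimizes $F$ plus any submodular function chosen by the algorithm and returns all minimizers.
- In Section 4 we prove Theorem 1(b). This includes a superlinear rate for the Kumar–Bach method, and a sampling algorithm that improves the $n$ rounds of divide-and-conquer to $O(1+n/\log q)$ when $q\ge n$.
- In Section 5 we separate SFM oracles from TV oracles for sums of two functions.

## 2. Review of Submodular Analysis

We absorb $u$ into $F$ and take $u=0$ unless stated otherwise. See Bach (2013) for background.

*Thresholding.* The vector $u-w^*$ is the projection of $u$ onto the base polytope
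$$B(F)=\{s:\ s(V)=F(V),\ s(S)\le F(S)\ \text{for all } S\subseteq V\}.$$
We use the following classical fact (Fujishige, 1980; Bach, 2013, Chapter 8).

**(P1)** For each $t\in\mathbb R$, the smallest minimizer of $F(S)+t|S|$ is $\{w^*>t\}$ and the largest is $\{w^*\ge t\}$.

We call any minimizer of $F(S)+t|S|$ a *minimizer at $t$*.

*Splitting.* Such a minimizer separates the problem into two parts.

**(P2)** If $B$ is a minimizer at $t$, then $w^*_B$ solves the TV problem of the restriction of $F$ to $B$, and $w^*_{V\setminus B}$ solves that of the contraction $C\mapsto F(B\cup C)-F(B)$.

Indeed, at any $t'>t$ the restriction has the same minimizers as $F$, and at any $t'<t$ its only minimizer is $B$. By (P1), its solution is $w_B^*$. The contraction is symmetric.

For $B\subset B'$, we call $W=B'\setminus B$ a *piece* if $w^*_W$ solves the TV problem of the minor $G(C)=F(B\cup C)-F(B)$, $C\subseteq W$. The mean of $w^*$ on a piece is $-G(W)/|W|$. Splitting a piece as in (P2) produces pieces. When an ordered partition consists of pieces, one call can query all their minors at once.

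*Comparison.* The last property is due to Topkis (1978).

**(P3)** Let $H$ be submodular and $H'$ be any set function, with minimizers $X$ and $S$ respectively. If $H'-H$ is strictly decreasing under inclusion, then $X\subseteq S$. If it is strictly increasing, then $S\subseteq X$.

In the first case, submodularity gives $H(S\cup X)\le H(S)$, so $X\not\subseteq S$ would imply $H'(S\cup X)<H'(S)$. The second case uses $S\cap X$.

By (P1) and (P3), changing $u$ by at most $\delta$ in each coordinate changes $w^*$ by at most $\delta$ in each coordinate. Thus the solution of a nearby problem is a warm start in our sense.

## 3. Hidden Thresholds and the Lower Bound

Our functions hide sets $P_1,\dots,P_T$ and a number $\lambda_T=\theta_1+\dots+\theta_T$. One minimization at the threshold $-\lambda_T$ would reveal all the sets. However, the digit $\theta_k$ affects the function only on sets that already agree with $P_1,\dots,P_k$. An algorithm therefore has to learn the sets and the digits in alternation.

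### 3.1 Layered Functions

*Public parameters.* Fix integers $T,p\ge1$ and $b\ge2$, and put
$$N=2^{b+1},\qquad \rho=30\,bpN,\qquad \eta_k=3N\rho^{-k}.$$
Let $E$ be the disjoint union of sets $J_1,\dots,J_T$ of size $b$ and one further element $o$. Write $U_k=J_{k+1}\cup\dots\cup J_T\cup\{o\}$, so that $U_0=E$ and $U_T=\{o\}$.

Give $o$ the weight $d_o=1$, and give $x\in J_k$ the weight $d_x=2^{\lfloor(T-k)/p\rfloor}$. Set $D_k=d(U_{k-1})$. Each power of two is used by at most $p$ layers, so
$$D_k\le 2bp\,d_x\quad(x\in J_k),\qquad d(E)\le1+bT\,2^{\lfloor (T-1)/p\rfloor}. \tag{3}$$

*Hidden parameters.* For each $k\le T$, draw independently and uniformly a nonempty proper subset $P_k\subset J_k$ and a number
$$\theta_k\in\{3j\rho^{-k}:\ j=0,\dots,N-1\}.$$
Put $\lambda_k=\theta_1+\dots+\theta_k$. We will use
$$\theta_k\le\eta_k-3\rho^{-k},\qquad 10bp\,\eta_{k+1}=\rho^{-k}. \tag{4}$$

*The functions.* We define $\Psi_k$ on subsets of $U_{k-1}$ by downward recursion from $\Psi_{T+1}=0$. For $S\subseteq U_{k-1}$, let
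$$Y=S\cap U_k,\qquad \alpha=1[S\cap J_k\not\subseteq P_k],\qquad \beta=1[P_k\not\subseteq S].$$
With $G_k(Y)=\theta_k d(Y)+\Psi_{k+1}(Y)$, define
$$\Psi_k(S)=\alpha\,\eta_k\big[2D_k+d(U_k\setminus Y)\big]+\beta\,\eta_k\big[2D_k+d(Y)\big]+(1-\alpha)(1-\beta)\,G_k(Y). \tag{5}$$
We write $\partial_x$ for the change in a function when $x$ is added to its argument.

**Lemma 2.** *Each $\Psi_k$ is submodular, with $0\le\Psi_k\le5\eta_kD_k$ and $|\partial_x\Psi_k|\le\rho^{1-k}d_x$.*

*Proof.* This is clear for $k=T+1$. If it holds for $k+1$, then $G_k$ is submodular, and (4) gives
$$0\le G_k\le\eta_k d(U_k),\qquad |\partial_yG_k|\le\eta_kd_y. \tag{6}$$
The bounds on the values of $\Psi_k$ follow from (5). For $x\in U_k$, we have $|\partial_x\Psi_k|\le\eta_kd_x\le\rho^{1-k}d_x$. For $x\in J_k$, (3) and (4) give $|\partial_x\Psi_k|\le5\eta_kD_k\le\rho^{1-k}d_x$.

It remains to check that $\partial_x\partial_y\Psi_k\le0$ for $x\ne y$. The indicator $\alpha$ is a nondecreasing submodular function of $S\cap(J_k\setminus P_k)$. The indicator $\beta$ is a nonincreasing submodular function of $S\cap P_k$.

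- If $x,y\in U_k$, the claim follows from submodularity of $G_k$.
- If both lie in $J_k\setminus P_k$, or both in $P_k$, only one indicator varies. By (6), the expression (5) is affine in that indicator with a nonnegative coefficient.
- If $x\in J_k\setminus P_k$ and $y\in P_k$, the second difference is $(\partial_x\alpha)(\partial_y\beta)G_k\le0$.
- If $x\in J_k\setminus P_k$ and $y\in U_k$, it is $(\partial_x\alpha)[-\eta_kd_y-(1-\beta)\partial_yG_k]\le0$.
- If $x\in P_k$ and $y\in U_k$, it is $(\partial_x\beta)[\eta_kd_y-(1-\alpha)\partial_yG_k]\le0$. ∎

*What a value reveals.* Let
$$\mathcal T_k=\{S\subseteq E:\ S\cap J_j=P_j\text{ for all }j\le k\},\qquad \omega_k=(P_1,\theta_1,\dots,P_{k-1},\theta_{k-1},P_k).$$
Note that $\omega_k$ does not contain $\theta_k$. Unrolling (5) gives, for $S\in\mathcal T_k$,
$$\Psi_1(S)=\sum_{j\le k}\lambda_{j-1}d(P_j)+\lambda_k\,d(S\cap U_k)+\Psi_{k+1}(S\cap U_k). \tag{7}$$
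Suppose that $S$ first disagrees with the hidden sets in layer $j\le k$. Then (7) applies with index $j-1$, and the term $G_j$ vanishes from (5). Hence *the values of $\Psi_1$ outside $\mathcal T_k$ depend only on $\omega_k$.*

### 3.2 The Denoising Instance

Suppose that $d(E)\le n$. Attach $d_x-1$ new leaves to each $x\in E$, forming a star of size $d_x$. Add isolated elements to obtain a ground set $V$ of size $n$. Let $\operatorname{cut}(S)$ count the star edges cut by $S$, and define
$$F(S)=\Psi_1(S\cap E)-2\eta_1D_1+2\operatorname{cut}(S). \tag{8}$$
This function is submodular, and $F(\varnothing)=0$ because $P_1\neq\varnothing$.

**Lemma 3.** *The TV solution of $F$ satisfies $\|w^*\|_\infty\le1$ and $w^*_o=-\lambda_T$.*

*Proof.* For $|t|<2$, moving a separated leaf to the side of its center strictly lowers $F(S)+t|S|$. Minimizers at $t$ therefore split no star, and their traces on $E$ are the minimizers of $\Psi_1+td$. By Lemma 2, the only minimizer at $t$ is $\varnothing$ when $1<t<2$, and it is $V$ when $-2<t<-1$. The first claim follows from (P1).

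Now take $t=-\lambda_T$. By (4) and downward induction, $0\le\theta_k+\dots+\theta_T\le\eta_k$ for every $k$. In particular $|t|<2$. By (7), on $\mathcal T_{k-1}$ the function $\Psi_1+td$ equals a constant plus
$$\Psi_k(S\cap U_{k-1})-(\theta_k+\dots+\theta_T)\,d(S\cap U_{k-1}).$$
If $S\in\mathcal T_{k-1}\setminus\mathcal T_k$, replacing $S\cap J_k$ by $P_k$ lowers this expression by at least
$$2\eta_kD_k-\eta_kd(U_k)-\eta_kd(J_k)=\eta_kD_k>0.$$
So all minimizers lie in $\mathcal T_T$. This family consists of two sets that differ only in $o$, and they have the same value by (7). By (P1), $w_o^*=t$. ∎

### 3.3 Blocking an Oracle Call

*Strong calls.* A *strong call* specifies an ordered partition $(A_i)$ of $E$, with empty blocks allowed, and a submodular function $H_i$ on each $A_i$. It returns every $\Psi_1(B_i)$ and all minimizers of
$$\Psi_1(S)+H_i(S\cap A_i),\qquad B_{i-1}\subseteq S\subseteq B_i, \tag{9}$$
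with their values.

One strong call simulates a call (2) to $F$. In each block, minimize the known terms $2\operatorname{cut}-z$ over the elements outside $E$. Partial minimization preserves submodularity, so this gives a valid $H_i$. The same argument works if $-z$ is replaced by any known submodular function. It therefore suffices to consider strong calls.

**Lemma 4.** *Fix $1\le k<T$, a value of $\omega_k$, and a strong call. With probability at least $1-\frac32b2^{-b}$ over $(\theta_k,P_{k+1})$, the answer is the same for all values of the parameters outside $\omega_{k+1}$.*

In that case we say that the call is *blocked* at layer $k+1$.

*Proof.* Consider a block whose interval $[B_{i-1},B_i]$ meets $\mathcal T_k$. The sets in this intersection are parametrized by their free part $Y\subseteq A_i\cap U_k$. On them, $H_i$ becomes a submodular function $\widetilde H_i(Y)$. For $x\in A_i\cap J_{k+1}$, define
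$$\zeta_x=\sup\{\mu:\ x\text{ belongs to some minimizer of }\widetilde H_i+\mu d\}.$$
For elements of $J_{k+1}$ in the other blocks, put $\zeta_x=0$. These $b$ numbers depend only on the call and on $\omega_k$.

Given $\omega_k$, the $N$ possible values of $\lambda_k$ are spaced $3\rho^{-k}$ apart. Thus, except with probability $b/N$,
$$|\zeta_x-\lambda_k|>\rho^{-k}\quad\text{for all }x\in J_{k+1}. \tag{10}$$

Assume (10), and suppose that a minimizer $S$ of (9) lies in $\mathcal T_k$. By (7), its free part minimizes
$$\widetilde H_i(Y)+\lambda_kd(Y)+\Psi_{k+1}\big((B_{i-1}\cap U_k)\cup Y\big).$$
Subtract $\widetilde H_i+\mu d$ from this function. By Lemma 2, the difference is strictly decreasing if $\mu>\lambda_k+\rho^{-k}$ and strictly increasing if $\mu<\lambda_k-\rho^{-k}$. By (P3) and (10), an element $x\in A_i\cap J_{k+1}$ belongs to $S$ exactly when $\zeta_x>\lambda_k$. Hence $S\cap J_{k+1}$ equals
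$$Z_i=(B_{i-1}\cap J_{k+1})\cup\{x\in A_i\cap J_{k+1}:\ \zeta_x>\lambda_k\}.$$

The sets $Z_i$ and $B_i\cap J_{k+1}$, taken over all $i$, form a single chain. This chain is determined by $(\omega_k,\theta_k)$ and has at most $b-1$ nonempty proper members. It therefore contains $P_{k+1}$ with probability at most
$$\frac{b-1}{2^b-2}\le b2^{-b}.$$

Suppose that (10) holds and that the chain avoids $P_{k+1}$. Then, whatever the remaining parameters are, no $B_i$ and no minimizer of (9) lies in $\mathcal T_{k+1}$. The answer can then be computed from the values outside $\mathcal T_{k+1}$, which depend only on $\omega_{k+1}$. The total failure probability is at most $b/N+b2^{-b}=\frac32b2^{-b}$. ∎

### 3.4 Proof of the Lower Bound

Take $b=2\lceil\log q\rceil+4$. Then $b2^{-b}\le2^{-b/2}\le1/(4q)$. By Lemma 4, any $q$ calls determined by $\omega_k$ are all blocked at layer $k+1$ with probability at least $1/2$.

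Give the algorithm $w^0=0$ and $\delta=1$, which is valid by Lemma 3. Suppose it uses at most $r$ rounds, and fix its random bits. We expose $\omega_1$ and then perform steps $k=1,\dots,T-1$.

Before step $k$, all answers given so far are functions of $\omega_k$. So are the calls of the first unanswered round. In step $k$ we expose $(\theta_k,P_{k+1})$. If all these calls are blocked at layer $k+1$, we answer the round. Otherwise the same round stays pending for the next step.

Each step answers the pending round with conditional probability at least $1/2$. Compare this process with a sum of $r$ geometric variables of mean $2$. By Markov's inequality, a round is still unanswered after $T-1$ steps with probability at most $2r/T$.

If no round is pending, the output is determined by $\omega_T$. Given $\omega_T$, the coordinate $w^*_o=-\lambda_T$ is uniform on $N$ points spaced $3\rho^{-T}$ apart. When $K\ge\rho^T$, an output can be within $1/K$ of at most one of them. The success probability is therefore at most $2r/T+1/N$, also after averaging over the random bits. Since $N\ge32$, we obtain
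$$\mathcal R(n,q,K)\ge T/4\qquad\text{whenever } d(E)\le n\text{ and }\rho^T\le K. \tag{11}$$

A small $p$ makes $\rho$ small but makes $d(E)$ large. Appendix A balances the two and satisfies both conditions with $T=\lfloor c_0M\rfloor$, for an absolute constant $c_0>0$. This proves Theorem 1(a). ∎

### 3.5 Discussion

*Deterministic algorithms.* Let $q=1$ and $n\ge3$, and take $b=2$ and $p=T=\lfloor(n-1)/2\rfloor$. The blocking probability in Lemma 4 is positive, so an adversary can answer one call in every step. After $T-1$ calls, $\theta_T$ is still undetermined. Every deterministic exact algorithm thus needs at least $\lfloor(n-1)/2\rfloor$ calls, while divide-and-conquer uses at most $n$.

*Exact warm starts.* Our warm start is the exact solution of a nearby problem. Let $s$ be a greedy vertex for $\Psi_1-\Psi_1(\varnothing)$, so that $|s_x|\le d_x$. Define $u'=s_x/d_x$ on the star of $x$, and $u'=0$ on isolated elements. Then $\|u'\|_\infty\le1$ and
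$$u'(S)\le s(S\cap E)+\operatorname{cut}(S)\le F(S),$$
with equality for $S=V$. So $u'\in B(F)$, and the solution of (1) with data $u'$ is $w^0=0$. Since $u'$ can be computed in one call, handing this solved problem to the algorithm saves at most one round.

*Size of the numbers.* We have $|F|\le3n$, and $\rho^TF$ is integer-valued. With the parameters of Appendix A, its values have $O(n\log n)$ bits.

## 4. Matching Algorithms

We now return to the oracle (2), with arbitrary tie-breaking.

### 4.1 Splitting at Fixed Thresholds

*Preliminary call.* For $j\in\mathbb Z$, let $t_j=(4j+2)\delta$. By (P1), every minimizer at $t_j$ lies between $\{w^0\ge4(j+1)\delta\}$ and $\{w^0\ge4j\delta\}$. Make one call with the nonempty blocks $\{4j\delta\le w^0<4(j+1)\delta\}$ in decreasing order, and with $z=-t_j$ on block $j$. This yields a minimizer at every $t_j$. We obtain pieces on each of which $w^*$ lies in a known interval of length $4\delta$.

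*Multisection.* In one round, we can split every piece at $q$ equally spaced thresholds. This divides the interval lengths by $q+1$, so
$$\mathcal R(n,q,K)=O\Big(1+\frac{\log K}{\log(q+1)}\Big). \tag{12}$$

### 4.2 Splitting at the Mean

Start the Kumar–Bach method from the partition produced by the preliminary call. The means of the pieces are already ordered. Isotonic regression therefore returns these means, and it can only merge pieces on which $w^*$ is the same constant. Each iteration splits every nonconstant piece along a minimizer at its mean. Thus $n-1$ iterations give the exact solution, and
$$\mathcal R(n,q,K)\le n. \tag{13}$$

The following bound uses a trade-off between two decreasing quantities, in the manner of Radzik's (1992) analysis of the discrete Newton method.

**Proposition 5.** *After $r\ge1$ iterations from this partition, the iterate satisfies*
$$\|w-w^*\|_\infty\le2\delta\sqrt n\,\Big(\frac{\ln n}{r}\Big)^{r/2}.$$

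*Proof.* Consider a piece $W$ of size $m$, with mean $v$ and values in $[a,a']$. Let $\Phi=m(v-a)(a'-v)$. Then
$$\sum_{x\in W}(w_x^*-v)^2=\Phi-\sum_{x\in W}(w_x^*-a)(a'-w_x^*)\le\Phi,$$
and initially $\Phi\le4n\delta^2$.

Split $W$ at $v$. Suppose the lower part has size $m'$ and mean $v'$, and give it the interval $[a,v]$. Its total deficit $m'(v-v')$ equals the total excess of the upper part, which is at most $(m-m')(a'-v)$. Therefore
$$\Phi'=m'(v-v')(v'-a)\le(m-m')(a'-v)(v-a)=\Big(1-\frac{m'}m\Big)\Phi\le\Phi\ln\frac m{m'}.$$
The upper part is symmetric.

Now follow the piece containing a given element. If it becomes constant, its error is zero. Otherwise the $r$ factors $\ln(m/m')$ have sum at most $\ln n$, so their product is at most $(\ln n/r)^r$. ∎

Let $n\le K<\infty$ and $\kappa=\log K/\log n$. Since $4nK^2\le K^5$, it suffices to take $r\ge\sigma\ln n$ with $\sigma\ln\sigma\ge5\kappa$. This holds for some $\sigma=O(\kappa/\log(2+\kappa))$, which gives
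$$\mathcal R(n,q,K)=O\Big(1+\frac{\log K}{\log(2+\log K/\log n)}\Big). \tag{14}$$
For $K<n$, the bound (14) follows from (12).

Since $2q+\kappa\le(q+1)(2+\kappa)$, the better of (12) and (14) matches the second term of $M$. That term is the minimum when $K\le2^n$. Together with (13), this proves Theorem 1(b) except for the case $q\ge n$.

### 4.3 Sampling Algorithm

Let $q\ge n$. We show that $O(1+n/\log q)$ rounds give the exact solution. We split each piece at its median, as in the convex hull algorithm of Kirkpatrick and Seidel (1986). To find the median, we sample constraints, as in Clarkson (1995). The samples come from a shrinking family of candidate sets, described by implications between elements as in Iwata et al. (2001).

*The median threshold.* Let $W$ be a piece of size $m\ge2$ with minor $G$. Put $h=\lfloor m/2\rfloor+\frac12$ and
$$L_S(t)=G(S)+t(|S|-h),\qquad \varphi(t)=\min_{S\subseteq W}L_S(t).$$
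Call $S$ *small* if $|S|<h$ and *large* otherwise. All slopes have absolute value between $\frac12$ and $m$, and both signs occur. So the concave function $\varphi$ has a unique maximizer $t^*$. A large minimizer at $t$ certifies $t\le t^*$, and a small one certifies $t\ge t^*$.

The algorithm keeps a family $\mathcal K$ of sets with known values and a family $\mathcal C$ of candidates. Initially $\mathcal K=\{\varnothing,W\}$ and $\mathcal C=2^W$. Let $\mathcal C^-$ and $\mathcal C^+$ be the small and the large candidates. The following *phase* is repeated.

1. Draw $q$ independent uniform sets from each of $\mathcal C^-$ and $\mathcal C^+$. Evaluate them and add them to $\mathcal K$.
2. Let $\hat t$ maximize $\hat\varphi=\min_{S\in\mathcal K}L_S$. Use one call to compute $g=\hat\varphi(\hat t)-\varphi(\hat t)$. If $g=0$, stop.
3. By multisection from $[\hat t-2g,\hat t+2g]$, find $t_-<t^*<t_+$ with $t_+-t_-\le\tau$, where $\tau=g/(10m^3)$.
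4. Compute a minimizer $X$ at $t_+$ and a minimizer $Y$ at $t_-$. For each $x\in Y$, compute a set $X_x$ minimizing $L_S(t_+)$ subject to $x\in S$.
5. Keep in $\mathcal C$ only the sets of the form $X\cup\bigcup_{x\in Z}X_x$ with $Z\subseteq Y$.

### 4.4 Proof of Convergence

Define the *slack* $e(S)=L_S(t^*)-\varphi(t^*)$. It is nonnegative and submodular, so $e(S\cup S')\le e(S)+e(S')$. Since $t^*$ maximizes $\varphi$, some small set and some large set have zero slack.

*Cost of a phase.* We have
$$\tfrac12|\hat t-t^*|\le\varphi(t^*)-\varphi(\hat t)\le g,$$
so the initial interval in step 3 contains $t^*$. Since $80m^3\le(q+1)^7$, seven rounds reduce its length to at most $\tau/2$. Widening it by $\tau/4$ on each side makes the inequalities strict. As $q\ge m$, the other steps also take $O(1)$ rounds.

*Sets of zero slack survive.* Suppose $e(S)=0$. By (P3), $X\subseteq S\subseteq Y$. Applying (P3) to the sets containing $x$ gives $X_x\subseteq S$ for every $x\in S$. Thus $S=X\cup\bigcup_{x\in S}X_x$. In particular, $\mathcal C^-$ and $\mathcal C^+$ never become empty.

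*Survivors have small slack.* Moving $t$ by at most $\tau$ changes $L_S(t)-L_{S'}(t)$ by at most $m\tau$. Hence $e(X)\le m\tau$ and $e(Y)\le m\tau$. For $x\in Y$, the set $Y$ is feasible in the definition of $X_x$, so $e(X_x)\le2m\tau$. By subadditivity, every survivor $S$ satisfies
$$e(S)\le m\tau+2m^2\tau\le3m^2\tau<\frac g{3m}. \tag{15}$$

*On one side, all known sets have large slack.* Let $e^-$ and $e^+$ be the least slacks of small and of large members of $\mathcal K$. Put $\gamma=\hat\varphi(\hat t)-\varphi(t^*)$. If $\hat t\ge t^*$, then $\gamma\le e^-$, because small sets have negative slope. If $\hat t\le t^*$, then $\gamma\le e^+$. Moreover,
$$\tfrac12|\hat t-t^*|\le\hat\varphi(\hat t)-\hat\varphi(t^*)\le\gamma.$$
It follows that
$$g=\gamma+\varphi(t^*)-\varphi(\hat t)\le(1+2m)\gamma\le3m\max\{e^-,e^+\}. \tag{16}$$

*Progress.* By (15) and (16), on at least one side every survivor has strictly smaller slack than every sample from that side.

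Order the candidates of a fixed side by slack. If more than a fraction $q^{-1/2}$ of them have smaller slack than all $q$ samples, then the samples missed an initial segment of at least that relative size. This has probability at most $(1-q^{-1/2})^q\le\exp(-\sqrt q)$.

So, except with probability $2\exp(-\sqrt q)$, a phase that does not stop divides $|\mathcal C^-||\mathcal C^+|$ by at least $\sqrt q$. This product stays between $1$ and $4^m$. Unless an exception occurs, there are at most $1+4m/\log q$ phases.

*Recursion.* When $g=0$, the family $\mathcal K$ contains a small set $S$ and a large set $S'$ that are both minimizers at $\hat t$. So are $S\cap S'$ and $S\cup S'$, and $w^*=\hat t$ on their difference by (P1). The remaining pieces $S\cap S'$ and $W\setminus(S\cup S')$ have size at most $m/2$.

We process all pieces in parallel, in stages. At stage $j\ge0$, the pieces have size at most $n2^{-j}$. While $n2^{-j}>\log q$, the stage takes $O(n2^{-j}/\log q)$ rounds. Pieces of size at most $\log q$ are solved in one final round by evaluating all their subsets. The total is $O(1+n/\log q)$ rounds.

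Before a first exception, there are at most $5n^2$ phases over all pieces. An exception therefore occurs with probability at most $10n^2\exp(-\sqrt n)$, and we stop the algorithm if it exceeds its budget of rounds. This probability is below $1/3$ once $n$ exceeds an absolute constant. For smaller $n$ we use (13). This completes the proof of Theorem 1. ∎

## 5. Decomposable Problems

Reflection methods minimize $F_1+F_2$ using TV oracles for the summands (Jegelka et al., 2013). Kumar and Bach (2017) and Kumar et al. (2019) replace these by SFM oracles. Our construction shows that this replacement can cost a factor of order $n$, even when only a minimizing set is required.

**Proposition 6.** *For all $n$ and $q$, there is a family of pairs $(F_1,F_2)$ of submodular functions on $n$ elements with the following properties. One TV call to $F_1$ determines a minimizer of $F_1+F_2$. An algorithm that makes $q$ calls (2) per round, each to either summand, needs $\Omega(n/\log2q)-O(1)$ rounds to find a minimizer with probability $2/3$.*

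*Proof.* Take $b$ as in Section 3.4 and $p=T=\lfloor(n-1)/b\rfloor$. We may assume $T\ge2$, since the lower bound is vacuous otherwise. All weights equal one.

Let $F_1$ be the function (8). Define $F_2$ from the same hidden parameters, but with $\theta_kd(U_k\setminus Y)$ in place of $\theta_kd(Y)$ in every $G_k$. The bounds (6) are unchanged, so Lemma 2 holds for the layers of $F_2$. Equation (7) holds with $-\lambda_k$ in place of $\lambda_k$ and with another additive constant. Values outside $\mathcal T_k$ still depend only on $\omega_k$. Hence Lemma 4 also holds for $F_2$.

On $\mathcal T_{k-1}$, the linear terms of the two functions cancel. If $S\in\mathcal T_{k-1}\setminus\mathcal T_k$, replacing $S\cap J_k$ by $P_k$ lowers each of the two $k$-th layers from at least $2\eta_kD_k$ to at most $\eta_kD_k$. The minimizers of $F_1+F_2$ are therefore exactly the sets whose trace on $E$ lies in $\mathcal T_T$. By the proof of Lemma 3, one of them is $\{w^*>w_o^*\}$, where $w^*$ is the TV solution of $F_1$.

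For the lower bound, stop the process of Section 3.4 after $T-2$ steps. Except with probability $2r/(T-1)$, the output of an $r$-round algorithm is then determined by $\omega_{T-1}$. Such an output has trace $P_T$ on $J_T$ with probability at most $1/(2^b-2)\le1/14$. Success with probability $2/3$ thus requires $r\ge(T-1)/4$. ∎

## 6. Conclusion

With one call per round, the worst-case cost of warm-started TV denoising is now known up to constants at every accuracy. Bisection is optimal for $K\le n$. The Kumar–Bach method, after one preliminary call, is optimal for $K\ge n$. For the exact solution, polynomially many calls per round save a factor of order $\log n$ and no more.

Three questions remain open. For $1<q<n$ and $K>2^n$, our bounds may differ by a factor $O(\log q)$. We do not know a polynomial-time implementation of the sampling step in Section 4.3. Finally, our lower bound concerns general submodular functions, and it does not determine the complexity for graph cuts.

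## Appendix A. Choice of Parameters

Let $T=\lfloor c_0M\rfloor$ with $c_0\le1/12$. If $T=0$, the bound $\mathcal R\ge T/4$ is trivial, so assume $T\ge1$. Since $b\le6\log2q$, we have $bT\le n/2$. If $K=\infty$, take $p=T$, so that $d(E)=1+bT\le n$.

For finite $K$, put $\Gamma=2q+\log K/\log n$. Then $\Gamma\ge2$ and $T\le\log K\le\Gamma\log n$. There are two cases.

- If $2bT\le\sqrt n$, take $p=\lceil2T/\log n\rceil$. By (3), $d(E)\le1+bT\sqrt n\le n$. Also $p\le1+2\log K/\log n\le2\Gamma$.
- If $2bT>\sqrt n$, take $p=T$. Then $d(E)=1+bT\le n$. Since $\log n\le3n^{1/4}$, we have $T\le3\Gamma\sqrt{2bT}$, which gives $p\le18b\Gamma^2$.

In both cases $b$, $p$ and $N\le128q^2$ are bounded by fixed powers of $\Gamma$. Thus $\rho\le\Gamma^{C_0}$ for an absolute constant $C_0$ that does not depend on $c_0$. Choosing $c_0\le1/C_0$ gives
$$T\log\rho\le c_0\frac{\log K}{\log\Gamma}\,C_0\log\Gamma\le\log K.$$
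Both conditions in (11) therefore hold.

## References

F. Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 6, 2013.

D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford. Improved lower bounds for submodular function minimization. *FOCS*, 2022. arXiv:2207.04342.

A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *International Journal of Computer Vision*, 84, 2009.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

C. Daskalakis, I. Diakonikolas, and M. Yannakakis. How good is the chord algorithm? *SODA*, 2010. arXiv:1309.7084.

L. Fleischer and S. Iwata. A push-relabel framework for submodular function minimization and applications to parametric optimization. *Discrete Applied Mathematics*, 131, 2003.

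S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5, 1980.

G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18, 1989.

H. Groenevelt. Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European Journal of Operational Research*, 54, 1991.

D. S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *Journal of the ACM*, 48, 2001.

S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM*, 48, 2001.

S. Jegelka, F. Bach, and S. Sra. Reflection methods for user-friendly submodular optimization. *NIPS*, 2013.

D. G. Kirkpatrick and R. Seidel. The ultimate planar convex hull algorithm? *SIAM Journal on Computing*, 15, 1986.

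K. S. Sesh Kumar and F. Bach. Active-set methods for submodular minimization problems. *Journal of Machine Learning Research*, 18, 2017. arXiv:1506.02852.

K. S. Sesh Kumar, F. Bach, and T. Pock. Fast decomposable submodular function minimization using constrained total variation. *NeurIPS*, 2019. arXiv:1905.11327.

T. Radzik. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.

D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.
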